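\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\makeatletter
\let\oldpf\pf
\let\endoldpf\endpf
\renewenvironment{pf}{\oldpf}{\hfill$\square$\endoldpf}
\makeatother

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\SO}{SO}

\begin{document}
\begin{frontmatter}

\title{Non-Uniform Scaling Control of Multi-Agent Formation with Asymptotically One Link per Joining Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A formation can be scaled by a different factor along each axis when its symmetric matrix-valued Laplacian is positive semi-definite, has the desired shapes as its kernel, and has a positive definite follower block. The known joining rules that preserve these properties spend two links per agent. This paper shows that asymptotically one link per agent is enough. We assume distinct nominal positions in a fixed dimension $d\ge2$, two permanent agents that differ along every axis, and no limit on the length of a link. The least number of links that attaches $m$ new agents is then $m+\Theta(\chi)$, where $\chi$ is the least number of monotone chains covering them. In the worst case this is $m+\Theta(m^{1-1/K})$, with $K=2^{d-1}$ if no two agents share a coordinate and $K=2^d-1$ in general. A protocol that records the nominal positions of the new agents attains the worst-case order while they join and leave one at a time, changing $O(\log\log m)$ links per event. Any larger exponent is attained with a bounded number of changes per event. Convergence rates are not addressed.
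\end{abstract}

\begin{keyword}
Formation control, Open multi-agent systems, Matrix-valued Laplacian, Sparse sensing graphs.
\end{keyword}

\end{frontmatter}

\section{Introduction}

In formation maneuver control, a few leaders move and reshape a whole team, while the other agents react only to relative measurements of their neighbors. Linear designs achieve this by making the admissible shapes the kernel of a Laplacian. Complex weights permit rotation and uniform scaling \citep{Lin2014}, and stress matrices permit all affine maps \citep{Lin2016,Zhao2018}. The matrix-valued weights of \citet{He2025} permit a separate scaling factor along each axis with only two leaders. In all of these designs each link is a measurement that must be sustained, so the number of links is a basic cost \citep{Xiao2022}.

This paper concerns that cost in open systems, whose membership changes over time \citep{Franceschelli2021}. For affine formations, the growth rules of \citet{Yang2019} and \citet{Li2026} connect a newcomer to $d+1$ agents. For non-uniform scaling, \citet{He2026a} proved that two connections preserve the required spectral properties in every dimension. The sequel \citep{He2026b} also treats departures, link additions, link removals and changes of leaders. Its joining step again creates two links, and this is shown there to be minimal for a single arrival. Either rule therefore attaches $m$ agents with $2m$ links.

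A minimal step, however, need not lead to a minimal network, because later arrivals can make earlier links unnecessary. We show that almost half of the $2m$ links can be dropped, and we determine the order of what must remain. Throughout, $d\ge2$, nominal positions are distinct, two permanent agents differ along every axis, and any two agents may be linked. The contributions are the following.

\begin{enumerate}
\item A closed-form construction that attaches $m$ agents to any valid formation with at most $\min\{2m,m+4\chi\}$ links, where $\chi$ is the least number of monotone chains covering them (Theorem~\ref{thm:join}). For $m=1$ it is the construction of \citet{He2026a}. For fixed $d$, always $\chi=O(m^{1-1/K})$, where $K=2^{d-1}$ without coordinate ties and $K=2^d-1$ in general.

\item A lower bound of $m+\chi/(3d+5)$ links for every configuration and every symmetric Laplacian with the required properties (Theorem~\ref{thm:lower}). For fixed $d$, the excess over $m$ is thus known up to a constant factor, and the exponent $1-1/K$ is sharp.

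\item A protocol that keeps $m+O(m^{1-1/K})$ links while the new agents join and leave in any order, with $O(\log\log m)$ link changes at each event (Theorem~\ref{thm:online}). A bounded number of changes suffices for any larger exponent. The protocol needs an event counter and a record of the nominal positions of the new agents.
\end{enumerate}

\section{Preliminaries and Problem Statement}

\subsection{Notation and Graph Theory}

We write $\otimes$ for the Kronecker product, $1_n$ for the all-ones vector, and $\succeq0$, $\succ0$ for positive semi-definiteness and definiteness. The function $\sgn$ acts entrywise, with $\sgn(0)=0$.

The sensing graph $G=(V,E)$ is undirected, and its edges are called \emph{links}. A \emph{Laplacian} on $G$ is a symmetric matrix $L=[L_{ij}]$ with $d\times d$ blocks such that $\sum_jL_{ij}=0$ for each $i$, and $L_{ij}=0$ whenever $i\ne j$ are not linked. An update \emph{touches} a link if it creates it, deletes it, or changes its block.

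\subsection{Non-Uniform Scaling Formation Control}

We use the model of \citet{He2026a}. Agent $i$ has position $p_i\in\mathbb R^d$ and nominal position $\tilde p_i\in\mathbb R^d$. The columns $R_1,\dots,R_d$ of a fixed $R\in\SO(d)$ are the scaling axes. For $n$ agents the desired shapes form the space
\begin{equation}\nonumber
\varPi(\tilde p)=\{(I_n\otimes R\diag(s)R^\top)\tilde p+1_n\otimes\tau : s,\tau\in\mathbb R^d\}.
\end{equation}
Let $L_{ff}$ be the principal submatrix of $L$ indexed by the followers. We call $L$ \emph{valid} if
\begin{equation}\label{eq:valid}
L\succeq0,\qquad \ker(L)=\varPi(\tilde p),\qquad L_{ff}\succ0 .
\end{equation}
These are the properties on which the leader--follower controller in that paper relies.

It is convenient to work in the coordinates
\begin{equation}\nonumber
x_i=R^\top\tilde p_i,\qquad z_i=R^\top p_i,
\end{equation}
with $l$-th entries $x_i^l,z_i^l$ and differences $x_{ij}=x_i-x_j$, $z_{ij}=z_i-z_j$. We say that $p$ is \emph{affine on} a set $S$ of agents if there are affine functions $\varphi_1,\dots,\varphi_d:\mathbb R\to\mathbb R$ with $z_i^l=\varphi_l(x_i^l)$ for all $i\in S$ and all $l$. Then $p\in\varPi(\tilde p)$ exactly when $p$ is affine on the set of all agents. A set is \emph{tie-free} if $x_{ij}^l\ne0$ for all distinct $i,j$ in it and all $l$.

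\subsection{Problem Statement}

A formation on $V$ with a valid Laplacian $L$ is given, and a set $U$ of $m$ new followers is to be attached to it. We write $\tilde p^+$ and $L^+$ for the nominal configuration and the Laplacian on $V\cup U$, and $e$ for the number of links with at least one end in $U$.

\begin{assum}\label{ass:main}
The dimension is $d\ge2$. No agent of $U$ shares its nominal position with another agent present. The set $V$ contains two \emph{anchors} $a,b$ with $x_{ab}^l\ne0$ for all $l$.
\end{assum}

The condition on the anchors is the one that \citet{He2026a} impose on the two neighbors of a newcomer. As in their construction, the block of $\{a,b\}$ will be modified, so this link is added if it is absent. It is not counted in $e$.

We speak of the \emph{tie-free case} if $U\cup\{a,b\}$ is tie-free at all times, and of the \emph{general case} if this is not assumed. Set
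\begin{equation}\label{eq:K}
K=\begin{cases}2^{d-1}&\text{in the tie-free case},\\ 2^d-1&\text{in the general case},\end{cases}
\qquad \alpha=\frac1K\le\frac12 .
\end{equation}

\begin{prob}[Sparse Agent Joining]\label{pbm}
Find a valid $L^+$ for which $e$ is as small as possible. When $U$ changes by one arrival or departure at a time, keep $L^+$ valid and $e$ small while touching few links per event.
\end{prob}

\section{Sparse Framework for Dynamic Agent Joining}

We begin with two kinds of constraints and a covering lemma. These yield the Laplacian construction, which is followed by the lower bound and the protocol.

\subsection{Matrix-Valued Constraints on Monotone Chains}

The first constraint is the triplet term of \citet{He2025,He2026a}. For fixed $D_1,\dots,D_d>0$, its quadratic form is
\begin{equation}\label{eq:tri}
Q_{ijv}(p)=\sum_{l=1}^dD_l\,\bigl(x_{jv}^lz_{iv}^l+x_{vi}^lz_{jv}^l\bigr)^2 .
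\end{equation}

\begin{lem}\label{lem:tri}
If $\{i,j\}$ is tie-free, then $Q_{ijv}(p)=0$ if and only if $p$ is affine on $\{i,j,v\}$.
\end{lem}
\begin{pf}
The $l$-th bracket vanishes when $z_v^l$ is the value at $x_v^l$ of the affine function through $(x_i^l,z_i^l)$ and $(x_j^l,z_j^l)$. It vanishes for no other $z_v^l$, since the coefficient of $z_v^l$ is $x_{ij}^l\ne0$.
\end{pf}

A set $C$ of agents is a \emph{monotone chain}, or simply a \emph{chain}, if it can be listed as $c_1,\dots,c_k$ so that $\sgn(x_{c_{t+1}}-x_{c_t})$ does not depend on $t$. Along each axis, a chain is thus strictly increasing, strictly decreasing, or constant. Its \emph{ends} are $c_1$ and $c_k$. Any subset of a chain is a chain. We write $\chi(U)$ for the least number of chains that partition $U$.

The second constraint lives on the cycle $c_1c_2\cdots c_kc_1$ of a chain with $k\ge4$. For two agents $i,j$ put
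\begin{equation}\nonumber
(w_{ij}^l,\bar w_{ij}^l)=
\begin{cases}
\bigl(1/|x_{ij}^l|,\;1/|x_{ij}^l|\bigr)&\text{if }x_{ij}^l\ne0,\\
(1,\,0)&\text{if }x_{ij}^l=0 .
\end{cases}
\end{equation}
Give each link $\{i,j\}=\{c_t,c_{t+1}\}$ the block $-R\diag(w_{ij})R^\top$, and give the closing link the block $+R\diag(\bar w_{c_1c_k})R^\top$. Each block depends only on the two agents that it joins. The resulting Laplacian has the quadratic form
\begin{equation}\label{eq:cyc}
Q_C(p)=\sum_{l=1}^d\Bigl[\sum_{t=1}^{k-1}w^l_{c_{t+1}c_t}(z^l_{c_{t+1}c_t})^2-\bar w^l_{c_kc_1}(z^l_{c_kc_1})^2\Bigr].
\end{equation}
Along a non-constant axis this is the stress energy \citep{Connelly1982} of a stretched cycle, a standard universally rigid framework on the line \citep{Jordan2015,Dantas2023}. Positive semi-definite cycle Laplacians also appear in \citet{He2026b}, where they are assembled from triangles in order to add a link.

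\begin{lem}\label{lem:cyc}
$Q_C(p)\ge0$, with equality if and only if $p$ is affine on $C$.
\end{lem}
\begin{pf}
Fix $l$, and let $g_t=|x^l_{c_{t+1}c_t}|$, $y_t=z^l_{c_{t+1}c_t}$, $g=\sum_tg_t$ and $y=\sum_ty_t$. If $x^l$ is constant on $C$, the bracket in \eqref{eq:cyc} equals $\sum_ty_t^2$, which vanishes exactly when $z^l$ is constant on $C$. Otherwise monotonicity gives $g=|x^l_{c_kc_1}|$, and the bracket equals
\begin{equation}\nonumber
\sum_t\frac{y_t^2}{g_t}-\frac{y^2}{g}=\sum_tg_t\Bigl(\frac{y_t}{g_t}-\frac yg\Bigr)^2 .
\end{equation}
This vanishes exactly when all the slopes $y_t/g_t$ agree.
\end{pf}

The next lemma bounds $\chi$. It rests on the theorem of \citet{Erdos1935} that any sequence of $N$ distinct reals has a monotone subsequence with at least $\sqrt N$ terms. The tie-free exponent and its sharpness are classical, and go back to de Bruijn; see \citet{Kruskal1953}, \citet{Burkill1973} and \citet{Kalmanson1973}. Partitioning by repeated extraction is also standard \citep{BarYehuda1998}. We include a proof that covers ties.

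\begin{lem}\label{lem:es}
In each of the two cases of \eqref{eq:K}:
\begin{enumerate}
\item Repeatedly removing a longest chain partitions any $m$ distinct points into at most $4m^{1-\alpha}$ chains.
\item For every $m\ge1$, some set of $m$ distinct points has $\chi\ge\frac12m^{1-\alpha}$.
\end{enumerate}
\end{lem}
\begin{pf}
(1) Consider $N$ points with no chain longer than $q$. If they are tie-free, sort them along axis~1 and apply the Erd\H{o}s--Szekeres theorem to axes $2,\dots,d$ in turn. This gives $N\le q^{2^{d-1}}$.

In general we claim that $N\le f_d:=d!\,q^{2^d-1}$. For $d=1$ this holds because the whole set is a chain. For $d>1$, each hyperplane $x^l=\text{const}$ contains at most $f_{d-1}$ of the points, by induction. Select a point, discard it and all points sharing a coordinate with it, and repeat. Each step discards at most $df_{d-1}$ points, and the selected points are tie-free. Hence $N\le df_{d-1}q^{2^{d-1}}=f_d$.

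Since $d!\le2^{2^d-1}$, in both cases any $N$ points contain a chain of at least $N^\alpha/2$ points. If $N'$ points remain after its removal, concavity gives
\begin{equation}\nonumber
(N')^{1-\alpha}\le N^{1-\alpha}-\tfrac12(1-\alpha)\le N^{1-\alpha}-\tfrac14 .
\end{equation}
So there are at most $4m^{1-\alpha}$ removals.

(2) For $j=d,d-1,\dots,1$ in this order, list the $2^{j-1}$ vectors whose first entry is $1$, whose entries $2,\dots,j$ are $\pm1$, and whose other entries are $0$. In the tie-free case use $j=d$ only. Call the list $\sigma_1,\dots,\sigma_K$. Let $q=\lceil m^\alpha\rceil$, and define
\begin{equation}\nonumber
x(\xi)=\sum_{k=1}^K\xi_kq^{K-k}\sigma_k,\qquad \xi\in\{0,\dots,q-1\}^K .
\end{equation}
Suppose that $\xi$ and $\xi'$ first differ at index $k$, with $\xi_k>\xi_k'$. Then $\sgn(x(\xi)-x(\xi'))=\sigma_k$. Indeed, on an axis where $\sigma_k$ is nonzero, the later terms contribute at most $q^{K-k}-1$ in absolute value. On an axis where $\sigma_k$ is zero, all later vectors are zero too.

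The points are therefore distinct, and they are tie-free in the tie-free case. As the vectors $\pm\sigma_k$ are distinct, all pairs in one chain first differ at the same index. Hence a chain has at most $q\le2m^\alpha$ points, and any $m$ of the $q^K$ points have $\chi\ge m/q\ge\frac12m^{1-\alpha}$.
\end{pf}

\subsection{Sparse Positive Semi-Definite Laplacian Construction}\label{subsec:construction}

Partition $U$ into chains. A chain is \emph{long} if it has at least four agents. The \emph{hubs} are the two ends of each long chain and all agents of the other chains. Place the anchors and the hubs in a list
\begin{equation}\nonumber
a,\ b,\ h_1,\ h_2,\ \dots,
\end{equation}
with the hubs in any order. Each hub $h$ receives two \emph{parents} $i(h),j(h)$. In the general case they are $a$ and $b$. In the tie-free case they are the two entries just before $h$. In both cases the parents precede $h$ and form a tie-free pair.

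Define the symmetric matrix $L^+$ by
\begin{equation}\label{eq:Lplus}
p^\top L^+p=p_V^\top Lp_V+\sum_{h\text{ hub}}Q_{i(h)j(h)h}(p)+\sum_{C\text{ long}}Q_C(p),
\end{equation}
where $p_V$ is the restriction of $p$ to $V$. The new links are those from each hub to its parents and those of the cycles. The two parents of a hub are already linked, since either they are the anchors or one is a parent of the other.

\begin{thm}\label{thm:join}
Let $L$ be valid and let Assumption~\ref{ass:main} hold. For every partition of $U$ into $c$ chains, the matrix $L^+$ in \eqref{eq:Lplus} is a valid Laplacian for $\tilde p^+$, and
\begin{equation}\label{eq:count}
e\le\min\{2m,\ m+4c\}.
\end{equation}
In particular, the partition of Lemma~\ref{lem:es} gives $e\le m+16\,m^{1-1/K}$. On $V$, only the blocks $L_{aa},L_{ab},L_{ba},L_{bb}$ change. In the tie-free case, each agent of $U$ has at most six neighbors, and each anchor has at most two neighbors in $U$.
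\end{thm}

\begin{pf}
All terms of \eqref{eq:Lplus} are nonnegative, so $L^+\succeq0$. By Lemmas~\ref{lem:tri} and~\ref{lem:cyc} they all vanish on $\varPi(\tilde p^+)$. Hence $\varPi(\tilde p^+)\subseteq\ker(L^+)$, and in particular the block rows of $L^+$ sum to zero.

Conversely, suppose that $p^\top L^+p=0$, so that every term vanishes. Since $\ker(L)=\varPi(\tilde p)$, there are affine functions $\varphi_l$ with
\begin{equation}\label{eq:phi}
z_i^l=\varphi_l(x_i^l),\qquad l=1,\dots,d,
\end{equation}
for all $i\in V$. If \eqref{eq:phi} holds for the parents of a hub, it holds for the hub by Lemma~\ref{lem:tri}, because an affine function is determined by its values at two distinct points. By induction along the list, it holds for all hubs.

Now let $C$ be a long chain. By Lemma~\ref{lem:cyc}, $z^l=\psi_l(x^l)$ on $C$ for some affine $\psi_l$, and $\psi_l$ agrees with $\varphi_l$ at both ends. If the ends have different $l$-th coordinates, then $\psi_l=\varphi_l$. If they have the same one, then so does all of $C$. Either way \eqref{eq:phi} holds on $C$. This proves $\ker(L^+)=\varPi(\tilde p^+)$.

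Suppose in addition that $p$ is zero on the leaders. Then $p_V^\top Lp_V=0$ and $L_{ff}\succ0$ force $p_V=0$. So each $\varphi_l$ vanishes at the distinct points $x_a^l$ and $x_b^l$, and \eqref{eq:phi} gives $p=0$. Hence $L_{ff}^+\succ0$.

A chain of $k\le3$ agents accounts for at most $2k\le k+4$ links. A chain of $k\ge4$ agents accounts for at most $k+4\le2k$ links, namely its cycle and two links for each end. Summing gives \eqref{eq:count}. The added terms involve no agent of $V$ other than $a$ and $b$.

Finally, in the tie-free case each entry of the list is a parent of at most two hubs. A hub therefore has at most four parent or child links and two cycle links, while every other agent of $U$ has just two links.
\end{pf}

\begin{rem}\label{rem:local}
For $m=1$, \eqref{eq:Lplus} is the update in the main theorem of \citet{He2026a}. For every $m$, it uses only the nominal positions of $U\cup\{a,b\}$ and requires no knowledge of the rest of the network. Theorem~\ref{thm:join} can be applied group after group, each group choosing its own pair of linked anchors. Groups of $M$ agents then cost at most $1+16M^{-1/K}$ links per agent. If a group and its anchors are within sensing range of one another, all of its links are within range.
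\end{rem}

\subsection{Lower Bound on the Number of Links}

The next theorem shows that chains are forced by the spectral requirements. It permits any redesign of the old links and any matrix weights, whether or not they are diagonal in the scaling axes.

\begin{thm}\label{thm:lower}
Let Assumption~\ref{ass:main} hold. For every graph on $V\cup U$ that carries a valid Laplacian $L^+$,
\begin{equation}\label{eq:lower}
e\ge m+\frac{\chi(U)}{3d+5}.
\end{equation}
\end{thm}

\begin{pf}
For each axis $l$ and each link, put $\omega_{ij}^l=-R_l^\top L_{ij}^+R_l$. Symmetry of $L^+$ gives $\omega_{ij}^l=\omega_{ji}^l$. The configuration $p_i=x_i^lR_l$ lies in $\varPi(\tilde p^+)=\ker(L^+)$, and block rows sum to zero. Hence, for every agent $i$,
\begin{equation}\label{eq:equil}
\sum_{j\text{ linked to }i}\omega_{ij}^l\,x_{ji}^l=0 .
\end{equation}
For nonempty $S\subseteq U$, take $p_i=R_l$ on $S$ and $p_i=0$ elsewhere. Then $L_{ff}^+\succ0$ gives
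\begin{equation}\label{eq:cut}
0<p^\top L^+p=\sum_{i\in S,\ j\notin S}\omega_{ij}^l ,
\end{equation}
where the sum runs over links.

\textbf{Step 1: Every agent of $U$ has degree at least two.}
Degree zero contradicts \eqref{eq:cut}. If $u\in U$ has a single neighbor $j$, choose $l$ with $x_{ju}^l\ne0$. Then \eqref{eq:equil} gives $\omega_{uj}^l=0$, which contradicts \eqref{eq:cut} for $S=\{u\}$.

Let $B$ be the set of agents of $U$ with degree at least three. The subgraph induced by $U\setminus B$ contains no cycle, because no link would leave such a cycle, contrary to \eqref{eq:cut}. It is therefore a disjoint union of paths. Let $P$ be their number.

\textbf{Step 2: Each path splits into at most $d+1$ chains.}
Let $u_1,\dots,u_k$ be one of the paths, with outer neighbors $u_0$ and $u_{k+1}$, which may coincide. Write $\omega_t^l$ for the weight of $\{u_t,u_{t+1}\}$, where $0\le t\le k$. For $s<t$, applying \eqref{eq:cut} to $S=\{u_{s+1},\dots,u_t\}$ gives $\omega_s^l+\omega_t^l>0$. So for each $l$, at most one index $t$ has $\omega_t^l\le0$.

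Cut the path at these links, of which there are at most $d$. By \eqref{eq:equil}, the product
\begin{equation}\nonumber
F^l=\omega_t^l\,(x_{u_{t+1}}^l-x_{u_t}^l)
\end{equation}
does not depend on $t$. On each uncut link all $d$ weights are positive, so $\sgn(x_{u_{t+1}}-x_{u_t})=\sgn(F^1,\dots,F^d)$. Each piece is thus a chain. Treating the agents of $B$ as one-agent chains, we obtain
\begin{equation}\label{eq:chi}
\chi(U)\le|B|+(d+1)P .
\end{equation}

\textbf{Step 3: Counting.}
Let $e_0$ be the number of links between $U$ and $V$, and let $\beta=\sum_{u\in B}(\deg u-2)$. Then $|B|\le\beta$. From $2e=e_0+\sum_{u\in U}\deg u$ we get
\begin{equation}\nonumber
2(e-m)=e_0+\beta .
\end{equation}
Exactly two links leave each path, and they end in $V\cup B$. Hence $2P\le e_0+\sum_{u\in B}\deg u\le e_0+3\beta$. Substituting in \eqref{eq:chi} gives
\begin{equation}\nonumber
\chi(U)\le\tfrac12(3d+5)(e_0+\beta)=(3d+5)(e-m),
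\end{equation}
which is \eqref{eq:lower}.
\end{pf}

\begin{cor}\label{cor:opt}
Let $L$ be valid and let Assumption~\ref{ass:main} hold. The least value $e^*$ of $e$ over all valid $L^+$ satisfies
\begin{equation}\nonumber
\frac{\chi(U)}{3d+5}\le e^*-m\le4\chi(U).
\end{equation}
In each case of \eqref{eq:K}, the maximum of $e^*-m$ over all sets $U$ of $m\ge1$ agents lies between $m^{1-1/K}/(6d+10)$ and $16\,m^{1-1/K}$.
\end{cor}
\begin{pf}
Combine Theorems~\ref{thm:join} and~\ref{thm:lower} with Lemma~\ref{lem:es}. The set in Lemma~\ref{lem:es}(2) can be translated so that it shares no coordinate with $V$.
\end{pf}

\begin{rem}
By Step~1, each newcomer needs two links when it arrives, in agreement with \citet{He2026b}. A rule that never deletes links therefore has $e\ge2m$ after $m$ arrivals, and any saving must come from deletions. The proof of \eqref{eq:lower} uses symmetry and definiteness, so it makes no claim about the non-symmetric Laplacians of \citet{He2025}.
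\end{rem}

\subsection{Agent Joining and Leaving Protocol}

Recomputing the partition after every event could rewire the whole of $U$. The protocol instead moves a few agents between chains at each event. We first check that each move is cheap. Agents that become hubs are appended to the hub list, and agents that cease to be hubs are deleted from it.

\begin{lem}\label{lem:move}
Inserting one agent into a possibly empty chain so that it remains a chain, or removing one agent from a chain, touches at most $34$ links of \eqref{eq:Lplus}.
\end{lem}
\begin{pf}
If the chain is long both before and after the operation, its cycle changes in three links, since each block depends only on its own two agents. If its size passes between three and four, a cycle of four links appears or disappears. Otherwise no cycle is involved.

At most three agents gain or lose hub status. Appending a hub adds one triplet term, and deleting a hub in the general case removes one. Deleting a hub in the tie-free case affects only triplets contained in five consecutive entries of the list, hence at most ten links. The total is at most $4+3\cdot10$.
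\end{pf}

Each agent of $U$ carries a \emph{label}, and agents with the same label form one chain. Whenever a set is partitioned by Lemma~\ref{lem:es}(1), each resulting chain is assigned a fresh label. An agent adopts that label only when it is \emph{moved} to it.

Events are grouped into \emph{epochs}. An epoch that begins with $m_0$ agents in $U$ lasts $T=\max\{1,\lceil m_0/2\rceil\}$ events. Given a number $r\ge1$ of \emph{levels}, define
\begin{equation}\label{eq:param}
\begin{aligned}
\eta_r&=\frac1{K+K^2+\dots+K^{r+1}}, & Y&=T^{\eta_r},\\
\rho_i&=4^i\,Y^{K+K^2+\dots+K^i}, & M_i&=\lceil T/\rho_i\rceil ,
\end{aligned}
\end{equation}
for $i=0,\dots,r$, where $\rho_0=1$. Thus $T=M_0\ge M_1\ge\dots\ge M_r\ge1$. An agent arriving at the $t$-th event of an epoch has \emph{stamp} $t$ for that epoch. The \emph{level-$i$ windows} are the intervals $\{1,\dots,M_i\}$, $\{M_i+1,\dots,2M_i\}$, and so on.

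Algorithm~\ref{alg} moves an agent into the partition of its level-$i$ window exactly $M_i$ events after its arrival, by which time that window has closed. Rebuilding blocks of increasing size, and spreading each rebuild over later events, are ideas from dynamic data structures \citep{Bentley1980,Overmars1981}. The sizes in \eqref{eq:param} are matched to the exponent in Lemma~\ref{lem:es}.

\begin{algorithm}[htbp]
\caption{Agent Joining and Leaving Protocol (one epoch)}
\label{alg}
\begin{algorithmic}[1]
\Require The labels and hub list left by the previous epoch; the number of levels $r$
\Ensure A valid Laplacian $L^+$ after every event
\State Call the members of $U$ \emph{old}, partition them by Lemma~\ref{lem:es}(1), and compute \eqref{eq:param}
\For{$t=1,\dots,T$}
\State Give an arriving agent stamp $t$ and a fresh label of its own, or remove a departing agent from its chain
\State Move two old agents not yet moved in this epoch, or all if fewer remain, to their labels from line~1
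\For{$i=r,r-1,\dots,1$}
\State If an agent with stamp $t-M_i$ is present, move it to its label in the partition of its level-$i$ window
\State If $M_i$ divides $t$, partition by Lemma~\ref{lem:es}(1) the agents present with stamps in $\{t-M_i+1,\dots,t\}$
\EndFor
\State Update the affected terms of \eqref{eq:Lplus}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:online}
Let $L$ be valid. Starting from $U=\emptyset$, consider any sequence of events, each being the arrival of one follower or the departure of one member of $U$, along which Assumption~\ref{ass:main} holds. After every event, Algorithm~\ref{alg} yields a valid Laplacian with $e\le2m$, where $m=|U|$ is the current size. In the tie-free case, the degree bounds of Theorem~\ref{thm:join} hold. Moreover, there is an absolute constant $\kappa$ such that:
\begin{enumerate}
\item If $r$ is fixed, each event touches at most $34(2r+5)$ links, and
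\begin{equation}\nonumber
e\le m+\kappa\,m^{1-1/K+\eta_r}.
\end{equation}
\item If each epoch uses the least $r\ge1$ with $K^r\ge\log_2T$, each event touches $O(\log\log(m+4))$ links, and
\begin{equation}\nonumber
e\le m+\kappa\,m^{1-1/K}.
\end{equation}
\end{enumerate}
\end{thm}

\begin{pf}
The agents holding any one label are a single agent or a subset of a computed chain. So the labels always partition $U$ into chains, and Theorem~\ref{thm:join} gives validity, the bound $e\le2m$, and the degree bounds.

An event causes one insertion or removal and at most $r+2$ moves. Each move is one removal and one insertion. By Lemma~\ref{lem:move}, at most $34(2r+5)$ links are touched.

It remains to count labels. Put $\gamma=1-\alpha+\eta_r\le1$, so that $T^\gamma=T^{1-\alpha}Y$. We first show that, after any event $t$ of an epoch, at most $74T^\gamma$ of the labels issued in that epoch are in use.

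An agent with stamp $s$ has \emph{age} $t-s<M_0$. If its age is below $M_r$, it still holds its own label. If its age lies in $[M_i,M_{i-1})$, it holds a label from its level-$i$ window. This remains true when several $M_i$ coincide, because levels are processed in decreasing order. There are thus three kinds of labels to count.

\textbf{Case 1: Labels from line~1.}
Since $m_0\le2T$, there are at most $4m_0^{1-\alpha}\le8T^\gamma$ of them.

\textbf{Case 2: Agents' own labels.}
At most $M_r$ of them are in use. By \eqref{eq:param}, $Y^{1+K+\dots+K^r}=T^\alpha$, so $\rho_r\ge T^\alpha/Y$. Hence $M_r\le T^\gamma+1\le2T^\gamma$.

\textbf{Case 3: Labels from level-$i$ windows.}
None is in use unless $M_{i-1}>M_i$. In that case $M_{i-1}\ge2$, and therefore $M_{i-1}\le2T/\rho_{i-1}$. The relevant stamps lie in an interval of $M_{i-1}-M_i$ integers, which meets at most $M_{i-1}/M_i+1\le2M_{i-1}/M_i$ windows. Each window has at most $4M_i^{1-\alpha}$ labels. Using $M_i\ge T/\rho_i$, the number in use is at most
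\begin{equation}\nonumber
8M_{i-1}M_i^{-\alpha}\le16\,T^{1-\alpha}\,\frac{\rho_i^\alpha}{\rho_{i-1}} .
\end{equation}
By \eqref{eq:param} and $\alpha\le\frac12$,
\begin{equation}\nonumber
\frac{\rho_i^\alpha}{\rho_{i-1}}=4^{1-i(1-\alpha)}\,Y\le4\cdot2^{-i}\,Y .
\end{equation}
Summing over $i\ge1$ gives at most $64T^\gamma$ labels.

The three cases add up to $74T^\gamma$. Since $2T\ge m_0$, every old agent has moved or left by the end of the epoch, and only labels issued in that epoch are then in use. Consequently, at any time, the number of chains is at most the sum of this bound for the current epoch and for the previous one, if there is one.

Throughout an epoch $m\ge T-1$, by the choice of $T$. The same inequality at the end of the previous epoch, of length $T'$, gives $T'\le m_0+1\le3T$. For $m\ge1$ we thus have $T\le2m$ and $T'\le6m$. For $m=0$ we have $e=0$, and the bounds on $e$ are trivial.

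In part (1), there are at most $74(T^\gamma+(T')^\gamma)\le592\,m^\gamma$ chains. In part (2), every epoch has $Y\le T^{1/K^r}\le2$, so there are at most $1184\,m^{1-\alpha}$ chains. There we also have $r=O(\log\log(m+4))$, because $T\le m+1$. Both bounds on $e$ now follow from \eqref{eq:count}.
\end{pf}

By Corollary~\ref{cor:opt}, the order of $e-m$ in part (2) cannot be improved in the worst case, even by a centralized designer who knows all future events. Since $\eta_r\to0$, part (1) reaches any larger exponent with a bounded number of touched links. For tie-free planar formations, $e-m$ is $O(m^{2/3})$ with $r=1$, $O(m^{4/7})$ with $r=2$, and $O(\sqrt m)$ in part (2). The constants have not been optimized.

\begin{rem}
If all agents together are tie-free, a nonzero element of $\varPi(\tilde p^+)$ cannot vanish at two agents. Any two agents can then serve as leaders, as required by \citet{He2026b}. In this situation one may also take $V=\emptyset$ and let the first two hubs, which get no parents, act as the anchors. For $m\ge2$ the proofs of Theorems~\ref{thm:join} and~\ref{thm:online} apply with $\varphi_l$ defined by these two hubs, and every agent is then free to leave.
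\end{rem}

\begin{rem}
The control law still uses only relative positions of neighbors, and each term of a block is computed from at most three nominal positions. Choosing the links is less local than in \citet{He2026a}: some agent, such as an anchor, must count events and record the nominal positions in $U$. Theorem~\ref{thm:online} bounds link changes, not the computation time for the partitions. Closing links may be long, and long cycles or nearly tied coordinates may make $L^+$ poorly conditioned.
\end{rem}

\section{Numerical Examples}

Both examples have $d=2$ and $R=I_2$, and can be checked by hand.

\subsection{Joining Along a Chain}

Let $V$ consist of two leaders $a,b$ at $(0,0)$ and $(1,1)$, with $L=0$. Agents $1,\dots,6$ join at
\begin{equation}\nonumber
(2,9),\ (3,7),\ (5,6),\ (6,4),\ (8,3),\ (9,2).
\end{equation}
They form one tie-free chain with hubs $1$ and $6$. The cycle term has the blocks
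\begin{align*}
L_{12}=L_{34}&=-\diag(1,\tfrac12), & L_{56}&=-I_2,\\
L_{23}=L_{45}&=-\diag(\tfrac12,1), & L_{16}&=\tfrac17I_2 .
\end{align*}
The triplets $(a,b,1)$ and $(b,1,6)$ contribute the further links $\{a,1\}$, $\{b,1\}$ and $\{b,6\}$. Thus $e=9$, compared with $12$ for the two-link rule.

Now insert agent $7$, at $(4,6.5)$, into the chain. The link $\{2,3\}$ is deleted, and $\{2,7\}$ and $\{7,3\}$ are created, each with block $-\diag(1,2)$. No other link is touched, and $e$ grows by one.

\subsection{Joining of a Square Grid}

Let $U$ be a $q\times q$ grid aligned with the axes, and let Assumption~\ref{ass:main} hold. This configuration has many ties. Every row is a chain and no chain has more than $q$ agents, so $\chi(U)=q$. Corollary~\ref{cor:opt} gives
\begin{equation}\nonumber
q^2+q/11\le e^*\le q^2+4q .
\end{equation}
For $q=30$, the construction attaches $900$ agents with at most $1020$ links, where the two-link rule uses $1800$.

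\section{Conclusion}

For distinct nominal positions in a fixed dimension, with two anchors and unrestricted link lengths, the number of links needed to attach $m$ agents exceeds $m$ by an amount proportional to their monotone chain number. The worst-case excess has order $m^{1-1/K}$, and this order can be maintained under arrivals and departures with $O(\log\log m)$ link changes per event. We do not know whether a bounded number of changes per event can attain the exact exponent. The trade-off between the number of links, their length and the convergence rate also remains open.

\end{document}
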